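# Multiagent Stochastic Shortest Path: Hardness from a Single Gadget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiagent stochastic shortest path (MSSP) problem, $k$ agents move through a Markov decision process, and the cost is the expected time until the first of them arrives at a target. Jonáš, Kučera, Kůr, Mačák, and Řehák proved that the problem is PSPACE-hard for coordinated agents and NP-hard for two autonomous agents. We give short proofs of both theorems. They use one gadget, analyzed by Bernoulli's inequality, and reduce directly from QBF and SAT.

## 1 Introduction

The Stochastic Shortest Path problem asks for a strategy that brings one agent to a target in a Markov decision process (MDP) in the least expected time. Its multiagent version, MSSP, was introduced in [Jonáš et al., 2026]. Here $k$ agents travel simultaneously, and only the earliest arrival counts.

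The agents never affect each other's moves. A hardness proof must therefore express every constraint between them through the objective. As a small example, consider the two routes of Fig. 1. A lone agent prefers $g_2$, but a pair of agents does best by taking *different* routes. Thus, the objective can tell whether two agents made the same choice.

| Arrival time | 1 | 2 | 3 |
|---|---|---|---|
| Probability on route $g_1$ | 1/3 | 0 | 2/3 |
| Probability on route $g_2$ | 1/6 | 1/2 | 1/3 |

*Figure 1: For two agents, the expected time of the first arrival is 68/36 if both take $g_1$, 65/36 if both take $g_2$, and 64/36 if they split.*

**Our Contribution.** We reprove the PSPACE-hardness of Coordinated MSSP [Jonáš et al., 2026, Theorem 2] and the NP-hardness of Autonomous MSSP for two agents [Jonáš et al., 2026, Theorem 6], both at full strength. The proofs have two steps.

**(1)** We extend Fig. 1 to any number of agents and routes. The expected time has one and the same value whenever the agents take pairwise different routes, and a larger value otherwise.

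**(2)** We assign a route to every literal of a CNF formula. Agents that set variables take the routes of *false* literals. One more agent receives a random clause and must take the route of one of its literals.

The original PSPACE-hardness proof first establishes the hardness of a quantified positive 1-in-3 satisfiability problem, using ten constraints and thirteen new variables per clause. It then encodes each constraint by tuned probabilities and compares four cases numerically. The original NP-hardness proof starts from another 1-in-3 variant. It needs derandomization and an estimate showing that a consistency test outweighs a clause test. None of these steps is needed here. Our only external facts are the hardness of QBF and SAT.

**Related Work.** The closest work is [Jonáš et al., 2026], and we know of no other proofs of the two theorems. From its PSPACE-hardness proof we keep the treatment of quantifiers: agent $i$ fixes the variable $x_i$ in step $i$, by a coin toss if $x_i$ is universal. Its NP-hardness proof contains a gadget with two entries that rewards two agents for splitting, which is the precursor of ours.

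The NP-hardness of selecting independent random variables with the least expected minimum is shown in [Eppstein and Lueker, 2002]. That work already exploits convexity and perturbations of a common tail distribution. Its selection is not adaptive, and its reduction from SAT uses exponentially large values, whereas our arrival times are linear in the number of variables.

Using chance in place of an adversary goes back to [Papadimitriou, 1985], and testing a random clause appears in [Papadimitriou and Tsitsiklis, 1987]. Our two-agent reduction is a form of the clause-versus-variable game derived from [Fortnow et al., 1994]. The new ingredient is the gadget, which lets these classical tests be expressed in MSSP.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has finitely many states, each with a non-empty finite set of enabled actions. A state and an enabled action determine a probability distribution of the next state. MDPs are given explicitly, and rationals are written as fractions of binary integers. In our constructions, a *path of length $t$* consists of $t$ consecutive moves, each made with probability one by the only enabled action.

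**Strategies and Strategy Profiles.** In every step, each of the $k$ agents performs an action. Given the actions, their next states are drawn independently. A *coordinated strategy* selects the actions of all agents, possibly at random, depending on their joint history. An *autonomous profile* is a tuple of $k$ single-agent strategies, each using only its own agent's history and its own randomness. Hence, the runs of autonomous agents are independent. A strategy is *memoryless* if it depends only on the current states, and *deterministic* if it does not randomize. A profile has these properties if all of its strategies do.

**MSSP Problem.** An instance consists of an MDP, the number $k$, and, for each agent $i$, a non-empty target set $T_i$ and an initial state $\iota_i\notin T_i$. The random variable $\mathit{MHit}$ is the first time at which some agent $i$ is in $T_i$ (or $\infty$ if this never happens).

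**Boolean Formulae.** Let $\varphi=C_1\wedge\dots\wedge C_m$ be a CNF formula over $x_1,\dots,x_n$, where each clause is a non-empty set of literals. Deciding whether $\varphi$ is satisfiable (SAT) is NP-hard [Cook, 1971]. Deciding whether $Q_1x_1\cdots Q_nx_n\,\varphi$ is true, where $Q_i\in\{\exists,\forall\}$ (QBF), is PSPACE-hard [Stockmeyer and Meyer, 1973; Garey and Johnson, 1979]. We identify the $2n$ literals with the numbers $1,\dots,2n$ in any fixed order, and write $\bar\ell$ for the negation of the literal $\ell$.

## 3 The Hardness of MSSP

This section defines the gadget and states the results. Complete proofs are in the Supplementary Material below.

**Collision Gadget.** For $k,L\ge1$, the gadget $G(k,L)$ consists of *entries* $g_1,\dots,g_L$ and a path
$$r_0\to r_1\to\dots\to r_L=\tau,$$
where $\tau$ has a self-loop. The only action of $g_\ell$ jumps to a random state of the path. Its distribution is uniform on $r_0,\dots,r_L$, except that the probability mass $\ell^{1-k}/(L+1)$ is moved from $r_\ell$ to $r_{\ell-1}$. This is possible because $\ell^{1-k}\le1$. Fig. 1 shows the arrival times in $G(2,2)$.

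A *collision* occurs when two agents use the same entry. We put
$$\beta(k,L)=1+\frac{k+\sum_{j=1}^{L}j^k}{(L+1)^k}.$$
Both $G(k,L)$ and $\beta(k,L)$ are computable in time polynomial in $k$ and $L$.

**Lemma 1.** *Consider an MSSP instance with $k$ agents whose MDP contains $G(k,L)$ and whose target sets all equal $\{\tau\}$. Suppose that every agent always reaches the gadget for the first time after exactly $d$ steps, at an entry. Then, under every coordinated strategy and every autonomous profile,*
$$\mathbb E[\mathit{MHit}]\le d+\beta(k,L)\quad\Longleftrightarrow\quad \mathit{Prob}[\text{collision}]=0.$$

**Coordinated MSSP Problem.** With one agent per variable, the agents can occupy the entries of all false literals. One more agent, restricted to the literals of a clause, then finds a free entry exactly when the clause is satisfied. This yields our main theorem.

**Theorem 1.** *Given an MSSP instance and a rational $B$, it is PSPACE-hard to decide whether some coordinated strategy achieves $\mathbb E[\mathit{MHit}]\le B$.*

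**Autonomous MSSP Problem.** Without coordination, one agent with a random variable can replace all $n$ variable agents, because the clause agent does not know which variable was drawn.

**Theorem 2.** *Given an MSSP instance with two agents and a rational $B$, it is NP-hard to decide whether some autonomous profile achieves $\mathbb E[\mathit{MHit}]\le B$. The same holds if only memoryless profiles are allowed.*

## 4 Conclusions

Both hardness results for MSSP have the same cause: the expected time of the first arrival can enforce that the agents make pairwise different choices. Given this constraint, coordinated agents can evaluate a quantified formula, and two autonomous agents can test satisfiability. The MDPs involved have a single target and are acyclic apart from its self-loop.

## References

[Cook, 1971] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of STOC*, 1971.

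[Eppstein and Lueker, 2002] D. Eppstein and G. S. Lueker. The minimum expectation selection problem. *Random Structures & Algorithms*, 21, 2002. arXiv:cs/0110011.

[Fortnow et al., 1994] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134, 1994.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[Jonáš et al., 2026] M. Jonáš, A. Kučera, V. Kůr, J. Mačák, and V. Řehák. Multiagent stochastic shortest path problem. arXiv:2605.06056, 2026.

[Papadimitriou, 1985] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31, 1985.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[Stockmeyer and Meyer, 1973] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, 1973.

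# Supplementary Material

## A Proof of Lemma 1

Condition on the entries used by the agents, and let $c_j$ be the number of agents at $g_j$, so that $\sum_j c_j=k$. Let $r_{Y_i}$ be the state to which agent $i$ jumps. Each entry has only one action, so $Y_1,\dots,Y_k$ are independent, whatever the strategy. If agent $i$ is at $g_\ell$, then for $1\le j\le L$,
$$\mathit{Prob}[Y_i<j]=\frac{j}{L+1}\cdot\begin{cases}1+j^{-k}&\text{if } j=\ell,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

We have $\mathit{MHit}=d+1+(L-\max_iY_i)$. The term in parentheses counts the indices $j\in\{1,\dots,L\}$ such that $Y_i<j$ for all $i$. Hence, the conditional expectation of $\mathit{MHit}$ is
$$d+1+\sum_{j=1}^{L}\frac{j^k\,(1+j^{-k})^{c_j}}{(L+1)^k}\;\ge\; d+1+\sum_{j=1}^{L}\frac{j^k+c_j}{(L+1)^k}\;=\;d+\beta(k,L).\tag{2}$$
Here we used Bernoulli's inequality $(1+z)^c\ge1+cz$ for $z>0$ and integers $c\ge0$, which is strict exactly when $c\ge2$. So (2) is strict exactly when there is a collision. Averaging over the finitely many tuples of entries proves the lemma. ∎

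## B Proof of Theorem 1

Let $\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m)$. We use $n+1$ agents with the common target $\tau$, and extend $G(n+1,2n)$ by fresh states as follows.

- Each agent $i\le n+1$ starts on its own path of length $i-1$, which ends in a state $s_i$.
- For $i\le n$, the state $s_i$ has two successors $u_\ell$, one for each $\ell\in\{x_i,\bar x_i\}$. The successor is selected by an action if $Q_i=\exists$, and by a fair coin if $Q_i=\forall$. From $u_\ell$, a path of length $n+2-i$ leads to $g_\ell$.
- The only action of $s_{n+1}$ leads to one of the states $C_1,\dots,C_m$, uniformly at random. For each literal $\ell\in C_j$, the state $C_j$ has an action leading to $g_\ell$.

Put $B=n+2+\beta(n+1,2n)$. The construction takes polynomial time. Every agent reaches the gadget after exactly $n+2$ steps. By Lemma 1, a strategy achieves $\mathbb E[\mathit{MHit}]\le B$ iff it avoids collisions almost surely.

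When agent $i\le n$ moves to $u_\ell$ in step $i$, we give $x_i$ the value that makes $\ell$ *false*. The first $n$ agents thus occupy the entries of the $n$ false literals, one agent per entry. Hence, a collision occurs iff agent $n+1$ selects a false literal. Let $\Phi_i$ be obtained from $\Phi$ by deleting the first $i$ quantifiers and substituting the values of $x_1,\dots,x_i$. In particular, $\Phi_0=\Phi$.

Suppose that $\Phi$ is true. The positions of the agents show the values assigned so far, so a coordinated strategy can keep every $\Phi_i$ true: for an existential variable it selects a suitable value, and for a universal variable both values are suitable. The final assignment satisfies all clauses. Agent $n+1$ selects a true literal of its clause, and no collision occurs.

Suppose that $\Phi$ is false, and fix any strategy. After every history with $\Phi_{i-1}$ false, $\Phi_i$ is false with probability $1$ if $Q_i=\exists$, and with probability at least $1/2$ if $Q_i=\forall$. So the final assignment falsifies some clause with probability at least $2^{-n}$. In that case, agent $n+1$ is sent to a falsified clause in step $n+1$ with probability at least $1/m$, and all its actions there cause a collision. Hence, $\mathbb E[\mathit{MHit}]>B$. ∎

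## C Proof of Theorem 2

Let $\varphi=C_1\wedge\dots\wedge C_m$ be a CNF formula over $x_1,\dots,x_n$. We use two agents with the common target $\tau$, and extend $G(2,2n)$ as follows.

- Agent 1 moves from $\iota_1$ to one of the states $s_1,\dots,s_n$, uniformly at random. In $s_i$, it chooses between moving to $g_{x_i}$ and moving to $g_{\bar x_i}$.
- Agent 2 moves from $\iota_2$ to one of the states $C_1,\dots,C_m$, uniformly at random. In $C_j$, it chooses a literal $\ell\in C_j$ and moves to $g_\ell$.

Put $B=2+\beta(2,2n)$. The construction takes polynomial time. By Lemma 1, a profile achieves $\mathbb E[\mathit{MHit}]\le B$ iff it avoids collisions almost surely.

Given a satisfying assignment, let agent 1 always choose the false literal and agent 2 a true literal. This profile is memoryless and deterministic, and it never causes a collision.

Conversely, consider any profile that avoids collisions almost surely. Let $A_i$ be the set of literals that agent $i$ chooses with positive probability. Since the agents are independent, $A_1\cap A_2=\emptyset$. The set $A_1$ contains a literal of every variable, so $A_2$ contains no pair $\ell,\bar\ell$. Hence, some assignment makes all literals of $A_2$ true. As $A_2$ meets every clause, this assignment satisfies $\varphi$.

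The first direction produces a memoryless profile and the second applies to all profiles, so both claims follow. ∎

## D Fair Coins

The proofs above are complete. We add a remark because the PSPACE-hardness construction of [Jonáš et al., 2026] uses a fixed finite set of transition probabilities, although its theorem does not require this. Our reduction can be carried out with the probabilities $0$, $1/2$, and $1$.

Replace the right-hand side of (1) by $\theta_j=2^{j-L-1}$ for $j\ne\ell$, and by $\theta_\ell=2^{\ell-L-1}(1+2^{-k\ell})$. These numbers increase with $j$ and are less than $1$, so they define a jump distribution. The inequality between the sums in (2) becomes
$$\sum_{j=1}^{L}\frac{2^{kj}(1+2^{-kj})^{c_j}}{2^{k(L+1)}}\;\ge\;\frac{k+\sum_{j=1}^{L}2^{kj}}{2^{k(L+1)}}\;=:\;\gamma,$$
and it is again strict exactly when there is a collision.

Every $\theta_j$ is a binary fraction with $b=kL+1$ bits. To perform the jump, generate a $b$-bit fraction $U$ by $b$ coin tosses, most significant bit first, and move to $r_Y$, where $Y=|\{j:\theta_j\le U\}|$. The state records the number of tosses. It also records the bits themselves while they form a prefix of some $\theta_j$, and otherwise the already determined value of $Y$. This takes exactly $b$ steps and $O(bL)$ states per entry.

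Finally, repeat clauses so that $m=2^h$ with $h\ge1$, select the clause by $h$ coin tosses, and lengthen the paths from the states $u_\ell$ by $h-1$. The proof of Theorem 1 then applies with $B=n+h+1+b+\gamma$.
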